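# The Price of Choosing Public Datasets in Private Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public data can reduce the noise in private training by supplying a low-dimensional subspace for the gradients. The best public dataset depends on the private data, and it may change as the model trains. We determine the price of this choice for Lipschitz convex empirical risk minimization on a bounded domain, with $n$ private examples and $\epsilon\le1$.

Suppose each of $N$ public datasets supplies a $k$-dimensional subspace at every parameter value, and the mean private gradient is always within distance $r$ of at least one of them. We give an $(\epsilon,\delta)$-private algorithm with excess risk
$$O\Big(r+\frac{\sqrt{k+\log N}\,\log n\,\sqrt{\log(1/\delta)}}{n\epsilon}\Big).$$
It sees the data only through ordinary DP-SGD gradients and does not assume that the ranking of the datasets is stable. For $\delta\lesssim n^{-2}$, the bound is optimal up to logarithms in $n$ and $1/\delta$ whenever it improves on DP-SGD. Under pure privacy, with $r=0$, $N\gtrsim(n\epsilon)^2$ and dimension at least $kN$, the optimal rate is instead $\min\{1,\sqrt{(k+\log N)/(n\epsilon)}\}$.

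We then allow any use of public data that yields a private gradient estimator which stays accurate when examples are randomly zeroed out. For every assumption on the gradients that is preserved by zeroing, a whole training run is as hard as estimating one gradient, up to logarithmic factors in the error and in $\epsilon$ and polynomial factors in $\delta$.

## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [1, 5] perturbs all $p$ coordinates of every gradient. On convex problems its excess risk is of order $\sqrt p/(n\epsilon)$. Public data offers a way around the factor $\sqrt p$: one computes gradients on public examples and projects the noisy private gradient onto their leading subspace [30, 28].

Gu, Kamath and Wu [15] showed experimentally that the benefit depends strongly on which public dataset is used, and that a poor choice can be worse than none. They rank the candidates once, at initialization, by their Gradient Subspace Distance (GSD) to the private data. This leaves three gaps.

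- The ranking is not private. Their private variant is analyzed for $k=1$, with a batch size proportional to $p$.
- The method relies on the ranking staying the same throughout training.
- The theory is an upper bound for one algorithm, so it does not say what a public dataset is worth to the best algorithm.

The second gap arises even for convex losses. Take $\max(w_1,w_2)$ on the unit disc, with the two axes as public subspaces. At every point one axis contains the gradient. Yet projected descent from the origin along either axis alone has excess risk at least $1/\sqrt2$.

We therefore ask: *can private training use the best public dataset at every step, and what determines the risk it can reach?*

The obvious attempt makes a new private choice in each of $T$ steps. Composition inflates the error of each choice by $\sqrt T$, and this error is a bias that does not average out. Balancing it against the optimization error $1/\sqrt T$ gives a rate of only $(n\epsilon)^{-1/2}$. We show that this loss is avoidable under approximate privacy and unavoidable under pure privacy.

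**Table 1.** Excess risk when the gradient lies in a public subspace. The first four rows are what standard analyses give. Logarithms in $n$ and $1/\delta$ are omitted, except in the last row, which is tight up to constants when it is below $1$.

| Method | Which dataset is good | Excess risk |
|---|---|---|
| DP-SGD | none needed | $\sqrt p/(n\epsilon)$ |
| Private tuning over $N$ runs | the same one throughout | $(\sqrt{k\log 2N}+\log N)/(n\epsilon)$ |
| Sum of all subspaces | may change | $\sqrt{kN}/(n\epsilon)$ |
| New choice at every step | may change | $(k+\log N)^{1/4}/\sqrt{n\epsilon}$ |
| **Theorems 4.1 and 4.4** | may change | $\sqrt{k+\log N}/(n\epsilon)$ |
| **Theorem 4.5** (pure DP, large $N$ and $p$) | may change | $\sqrt{(k+\log N)/(n\epsilon)}$ |

Our contributions, all for Lipschitz convex empirical risk, are as follows.

1. **Choosing at every step is nearly free under approximate privacy.** Our bound takes the minimum over datasets separately at each iterate. The dimension $k$ becomes $k+\log N$, and the noise term loses one factor of $\log n$. A lower bound matches up to logarithms.

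2. **A changing ranking is costly under pure privacy.** For large collections of fixed subspaces, the rate in $n\epsilon$ is nearly $1/(n\epsilon)$ if one subspace is good throughout. It is $1/\sqrt{n\epsilon}$ if the good one can change.

3. **One gradient determines the minimax value of public data.** We compete, at every step and up to logarithms, with the best of $N$ arbitrary private gradient estimators, where error is measured on randomly thinned data. A converse reduction gives the equivalence stated in the abstract. When the public data confines only the mean gradient, to a star-shaped set, we obtain an entropy formula for the optimal risk under concentrated privacy, again up to logarithms.

## 2 Related Work

**Pre-conditioning.** Projected DP-SGD [30], Gradient Embedding Perturbation (GEP) [28] and related methods [2, 4, 18] work with one given source of gradient geometry. Lower bounds for public data used as additional samples appear in [25, 27]. Denoising a Gaussian release by projection is the idea behind the mechanism of [23].

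**Choosing Public Data.** Besides GSD [15], there are methods that privately select pre-training examples [29] or mix public sources [10], and a high-dimensional analysis of dataset selection for transfer learning [19]. General private tuning [21, 24, 11] can select one of $N$ complete training runs. Our benchmark ranges over $N^T$ sequences of datasets. We know of no earlier result that attains the $1/(n\epsilon)$ rate against it with logarithmic dependence on $N$.

**Model Selection and Debiasing.** Our algorithms are built from known tools. Lemma 4.3 is a form of the oracle inequality of Birgé and Massart [6]. Lemma 5.2 uses the selection procedure of Cohen et al. [11], which follows Liu and Talwar [21]. We include proofs of both.

We use the randomized multilevel debiasing of Blanchet and Glynn [7]; see also [3]. The closest earlier work is by Ghazi et al. [14], who applied it to a particular private estimator for sparse gradients. Section 5.1 follows their subsampling scheme. What we add is that the estimator can be arbitrary and can be chosen anew at every point, together with the converse results.

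**Optimization via Mean Estimation.** Reductions that estimate every gradient to full accuracy are standard [13, 20]. In the private setting they pay for composition over all steps. Covering numbers were used to study private mean estimation in [8].

## 3 Preliminaries

**Notation.** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^p$. The letters $C,c$ denote positive absolute constants that may change between lines. Throughout, $n\ge2$, the target privacy parameters satisfy $\epsilon,\rho\le1$ and $\delta\le1/2$, and all maps are measurable.

The domain $W\subset\mathbb R^p$ is convex and compact, with diameter $D$. The objective is
$$F(w)=\frac1n\sum_{i=1}^n f(w;z_i)+h(w).$$
Here $f(\cdot;z)$ and the public term $h$ are convex, with fixed choices of subgradients $\nabla f,\nabla h\in\mathbb B$. One may take $h=0$ outside Section 5.2. The *excess risk* of an output $\bar w$ is $\mathbb EF(\bar w)-\min_WF$.

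The gradient matrix $X(w)\in\mathbb B^n$ has rows $\nabla f(w;z_i)$. We write $\overline X$ for the mean of the rows of $X$, and $g(w)=\overline{X(w)}$.

**Definition 1 (Differential Privacy [12, 9]).** An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two datasets differing in one example satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. It is *pure* if $\delta=0$. It is $\rho$-zCDP if the Rényi divergence of each order $\lambda>1$ between $P$ and $P'$ is at most $\lambda\rho$.

We use the following facts [9, 17].

- zCDP parameters add under adaptive composition, and $\epsilon$-DP implies $\epsilon^2/2$-zCDP.
- $\rho$-zCDP with $\rho=\epsilon^2/(8\log(1/\delta))$ implies $(\epsilon,\delta)$-DP.
- Under $\rho$-zCDP, changing $m$ examples gives KL divergence at most $\rho m^2$.
- An adaptive composition of $(\epsilon_i,\delta_i)$-DP steps, with parameters fixed in advance, is $(V/2+\sqrt{2V\log(1/\delta_0)},\ \delta_0+\sum\delta_i)$-DP, where $V=\sum\epsilon_i^2$.
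- Two $(\epsilon,\delta)$-indistinguishable laws are each within total variation $\delta$ of a pair that is $(\epsilon,0)$-indistinguishable.

**Definition 2 (Public Library).** A *library* is a finite family of subspaces $U_j(w)\subset\mathbb R^p$ of dimension at most $k_j$, where $k_j\ge1$. It has weights $\pi_j>0$ with $\sum_j\pi_j\le1$. The subspaces are public and may depend on $w$ arbitrarily. The *residual* and *complexity* of dataset $j$ are
$$r_j(w)=\operatorname{dist}(g(w),U_j(w)),\qquad \kappa_j=k_j+\log(1/\pi_j).$$
An *$(N,k,r)$-instance* has at most $N$ subspaces, with $k_j=k$ and $\pi_j=1/N$, and satisfies $\sup_w\min_jr_j(w)\le r$.

Privacy must hold for every dataset. Conditions on the residuals are used only for accuracy.

**Gradient Subspace Distance.** Let $s_1\ge s_2\ge\cdots$ be the singular values of $X=X(w)$, and let $\Pi$ project onto its top $k$ right singular vectors. If $\Pi_j$ projects onto a $k$-dimensional $U_j(w)$, the distance of [15] is $\mathrm{GSD}_j(w)=\|\Pi(I-\Pi_j)\|_F$. Since $g=X^\top\mathbf 1/n$ and $s_1\le\sqrt n$,
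$$r_j(w)\le\|X(I-\Pi_j)\|_{\rm op}/\sqrt n\le \mathrm{GSD}_j(w)+s_{k+1}/\sqrt n .$$
So our upper bounds in terms of $r_j$ also give bounds in terms of GSD.

**DP-SGD Queries.** A query at $w$ returns $g(w)+\xi+\sigma Z$. Here $Z$ is standard Gaussian, and $\xi$ is independent minibatch noise with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le1$. Different queries use independent noise. A full-batch query has $\xi=0$ and is $2/(n\sigma)^2$-zCDP.

## 4 Choosing a Public Dataset at Every Step

At most steps, our algorithm makes only a rough choice of dataset. Occasionally it spends more privacy on a finer choice and applies a reweighted correction. In expectation the corrections add up to the finest choice. All our upper bounds for changing rankings use the following template.

> **Algorithm 1: Multilevel SGD**
>
> **Input:** an integer $\Lambda\ge1$, $T=4^\Lambda$, and $w_1\in W$. For each level $\ell=0,\dots,\Lambda$: a random vector $\Delta_\ell(w)$, a probability $\theta_\ell>0$ and a cost $c_\ell>0$. A budget $b\ge\max\{T\sum_\ell\theta_\ell c_\ell,\ \Lambda\max_\ell c_\ell\}$.
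>
> 1. Draw independent $I_{t,\ell}\sim\mathrm{Bernoulli}(\theta_\ell)$ for $t\le T$ and $\ell\le\Lambda$.
> 2. If $\sum_{t,\ell}I_{t,\ell}c_\ell>6b$, set every iterate to $w_1$ and skip step 3.
> 3. For $t=1,\dots,T$, draw fresh independent copies of $\Delta_\ell(w_t)$ for the levels with $I_{t,\ell}=1$, and set
> $$\hat g_t=\nabla h(w_t)+\sum_\ell\frac{I_{t,\ell}}{\theta_\ell}\Delta_\ell(w_t),\qquad w_{t+1}=\operatorname{Proj}_W(w_t-\eta_t\hat g_t),$$
> where $\eta_t=D\big(2\sum_{s\le t}\|\hat g_s\|^2\big)^{-1/2}$. Make no move while this sum is zero.
>
> **Output:** $\bar w=\frac1T\sum_{t\le T}w_t$.

The schedule $(I_{t,\ell})$ is independent of the data, so we may condition on it when proving privacy. For a function $a\ge0$ on $W$, write
$$\operatorname{rms}(a)=\Big(\mathbb E\,\frac1T\sum_{t\le T}a(w_t)^2\Big)^{1/2}\le\sup_wa(w).$$

### 4.1 Excess Risk Scales with the Best Dataset at Each Step

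**Theorem 4.1 (Excess Risk).** *For every library there is a $\rho$-zCDP algorithm with excess risk at most*
$$C D\cdot\operatorname{rms}\Big(\min_j\Big\{r_j(\cdot)+\frac{\sqrt{\kappa_j}\,\log n}{n\sqrt\rho}\Big\}\Big).$$
*It accesses the private data only through $O(n^2\log n)$ DP-SGD queries with a single noise level. In particular, on $(N,k,r)$-instances, $(\epsilon,\delta)$-DP is possible with excess risk*
$$CD\Big(r+\frac{\sqrt{k+\log N}\,\log n\,\sqrt{\log(1/\delta)}}{n\epsilon}\Big).$$

The proof needs two lemmas.

**Lemma 4.2 (Multilevel SGD).** *Suppose that $\inf a\ge T^{-1/2}$, that $\sup a\le T\inf a$, and that for all $w$,*
$$\Big\|\sum_\ell\mathbb E\Delta_\ell(w)-g(w)\Big\|\le a(w),\qquad \sum_\ell\frac{\mathbb E\|\Delta_\ell(w)\|^2}{\theta_\ell}\le T\,a(w)^2. \tag{1}$$
*Then Algorithm 1 has excess risk at most $CD\operatorname{rms}(a)$.*

*Proof.* First omit step 2. Given the past, the mean of $\hat g_t$ is within $a(w_t)$ of a subgradient of $F$ at $w_t$. By independence of the levels,
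$$\mathbb E[\|\hat g_t\|^2\mid\text{past}]\le(2+a(w_t))^2+Ta(w_t)^2\le11\,Ta(w_t)^2. \tag{2}$$
For a minimizer $w^*$, telescoping $\|w_t-w^*\|^2$ gives
$$\sum_t\langle\hat g_t,w_t-w^*\rangle\le\frac{D^2}{2\eta_T}+\sum_t\frac{\eta_t}2\|\hat g_t\|^2\le D\Big(2\sum_t\|\hat g_t\|^2\Big)^{1/2}.$$
Take expectations and use convexity, Jensen's inequality and (2). The excess risk is at most $(\sqrt{22}+1)D\operatorname{rms}(a)$.

Now restore step 2, and let $c_*=\max_\ell c_\ell$. The total cost divided by $c_*$ is a sum of independent $[0,1]$ variables, with mean at most $b/c_*$. By the exponential Markov inequality, step 2 is triggered with probability at most
$$e^{(e-1)b/c_*-6b/c_*}\le e^{-4\Lambda}\le T^{-2}.$$
Outside this event the two versions agree. Their excess risks therefore differ by at most $2DT^{-2}$. Their values of $\operatorname{rms}(a)^2$ differ by at most $T^{-2}\sup a^2\le\inf a^2$. Both changes are absorbed in $C$. ∎

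For an observation $y$ with noise level $s$, define
$$\hat\jmath\in\arg\min_j\big\{\|y-\Pi_jy\|^2+16s^2\kappa_j\big\},\qquad\phi_s(y)=\Pi_{\hat\jmath}\,y,$$
where $\Pi_j$ projects onto $U_j=U_j(w)$.

**Lemma 4.3 (One Choice).** *For every $x\in\mathbb R^p$ and every $j$,*
$$\mathbb E\|\phi_s(x+sZ)-x\|^2\le3\operatorname{dist}(x,U_j)^2+64s^2\kappa_j .$$

*Proof.* Put $y=x+sZ$, $u=\Pi_jx$ and $\hat u=\phi_s(y)$. By definition, $\|y-\hat u\|^2+16s^2\kappa_{\hat\jmath}\le\|y-u\|^2+16s^2\kappa_j$. Expanding,
$$\|\hat u-x\|^2\le\|u-x\|^2+2s\langle Z,\hat u-u\rangle+16s^2(\kappa_j-\kappa_{\hat\jmath}).$$
Let $\chi_i$ be the norm of the projection of $Z$ onto $U_i+U_j$. Then
$$2s\langle Z,\hat u-u\rangle\le4s^2\chi_{\hat\jmath}^2+\tfrac14\|\hat u-u\|^2\le4s^2\chi_{\hat\jmath}^2+\tfrac12\|\hat u-x\|^2+\tfrac12\|u-x\|^2.$$
Since $\mathbb Ee^{\chi_i^2/4}\le2^{(k_i+k_j)/2}$, Jensen's inequality gives
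$$\mathbb E\max_i(\chi_i^2/4-\kappa_i)\le\log\sum_ie^{k_i+k_j-\kappa_i}\le k_j.$$
Hence $\frac12\mathbb E\|\hat u-x\|^2\le\frac32\|u-x\|^2+16s^2(k_j+\kappa_j)$, and $k_j\le\kappa_j$. ∎

*Proof of Theorem 4.1.* Choose $\Lambda$ with $n\le2^\Lambda<2n$, and set
$$\theta_\ell=4^{-\ell},\qquad c_\ell=4^\ell,\qquad b=(\Lambda+1)T. \tag{3}$$
To draw $\Delta_\ell(w)$, make $4^\ell$ queries at $w$. For $i\le\ell$, let $y_i$ be the average of the first $4^i$ answers, and let $v_i=\phi_{\sigma2^{-i}}(y_i)$. Return $\Delta_\ell=v_\ell-v_{\ell-1}$, where $v_{-1}=0$.

At most $6b$ queries are made. With full batches and $\sigma^2=12b/(n^2\rho)$, the algorithm is $\rho$-zCDP.

The averaged minibatch noise $\bar\xi$ in $y_\ell$ has $\mathbb E\|\bar\xi\|^2\le4^{-\ell}$. Apply Lemma 4.3 conditionally on $\bar\xi$, with $x=g(w)+\bar\xi$. For every $j$ this gives
$$\mathbb E\|v_\ell-g(w)\|^2\le C\big(r_j(w)^2+4^{-\ell}(1+\sigma^2\kappa_j)\big).$$
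The same bound holds for $\mathbb E\|\Delta_\ell\|^2$ with a larger constant, using $\|g(w)\|\le1$ when $\ell=0$. Also, $\sum_\ell\mathbb E\Delta_\ell=\mathbb Ev_\Lambda$. Therefore (1) holds with
$$a(w)^2=C\min_j\Big\{r_j(w)^2+\frac{\Lambda(1+\sigma^2\kappa_j)}T\Big\}.$$
Because $r_j\in[0,1]$, we have $\sup a^2\le(1+T)\inf a^2$, so Lemma 4.2 applies. Substituting $T\ge n^2$ and $\sigma^2/T=12(\Lambda+1)/(n^2\rho)$ proves the theorem. ∎

The algorithm needs to know neither the residuals nor the best dimension. The proof also shows that the accuracy bound is unchanged for minibatch queries with the same $\sigma$. We note three consequences.

**Bad public data.** Add $\mathbb R^p$ to the library with weight $1/2$ and halve the other weights. The guarantee is then within a factor $O(\log n)$ of the DP-SGD guarantee, whatever the public datasets are.

**Combinations.** Given $M$ public examples, let $U_S(w)$ be the span of the gradients of a nonempty subset $S$, with weight $(2M)^{-|S|}$. Then $\kappa_S=|S|\log(2eM)$, and the theorem competes with the best subset at every step. Computing $\phi_s$ for this library may take exponential time.

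**Non-convex losses.** Drop convexity, and suppose $F$ is $\beta$-smooth on $W=\mathbb R^p$ with $F(w_1)-\inf F\le\Gamma$. Suppose (1) holds with a known constant $a\ge T^{-1/2}$, and use the constant step $\eta=\sqrt{\Gamma/\beta}/(Ta)$. Without step 2, smoothness and (2) give
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\tfrac\eta2\big(\mathbb E\|\nabla F(w_t)\|^2-a^2\big)+\tfrac{11}2\beta\eta^2Ta^2 .$$
Sum over $t$, and add $4T^{-2}\le a^2$ for step 2. This yields $\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le2a^2+13a\sqrt{\beta\Gamma}$.

### 4.2 The Rate Is Optimal up to Logarithms

We use the lower bound of Bassily, Smith and Thakurta [5, Section 5]; see also [26]. For $\delta\le c/n^2$, consider the loss $\langle z,w\rangle$ on the unit ball of $\mathbb R^d$. Every $(\epsilon,\delta)$-DP algorithm has excess risk at least $c\min\{1,\sqrt d/(n\epsilon)\}$ on some dataset of $n$ points from $\{\pm d^{-1/2}\}^d$.

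**Theorem 4.4 (Lower Bound).** *Let $W=\mathbb B$, $k\le p$, $r\in[0,1]$ and $\delta\le c/n^2$. Every $(\epsilon,\delta)$-DP algorithm has excess risk at least*
$$c\min\Big\{1,\ \frac{\sqrt p}{n\epsilon},\ r+\frac{\sqrt{k+\log N/\log n}}{n\epsilon}\Big\}$$
*on some $(N,k,r)$-instance with linear losses and subspaces that do not depend on $w$.*

*Proof.* We apply the cited bound three times.

First take $d=k$, with the single subspace $\mathbb R^k$. This gives $c\min\{1,\sqrt k/(n\epsilon)\}$.

Next take $d=\min\{p,\lfloor\log N/\log(n+1)\rfloor\}$, if this is positive. The mean of $n$ points of $\{\pm d^{-1/2}\}^d$ takes at most $(n+1)^d\le N$ values. A library with a line through each value has residual zero. This gives $c\min\{1,\sqrt d/(n\epsilon)\}$.

Finally, if $rn\ge1$, take $d=p$ with $\lfloor rn\rfloor$ examples and make the other examples zero. Then $\|g\|\le r$, so any library is admissible. This gives $c\min\{r,\sqrt p/(n\epsilon)\}$. If $rn<1$, the first bound already exceeds $cr$.

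The largest of the three bounds implies the claim. ∎

In these instances the ranking never changes. So under approximate privacy, assuming a stable ranking improves the minimax rate by at most logarithmic factors in $n$ and $1/\delta$.

### 4.3 A Changing Ranking Is Costly under Pure Privacy

**Theorem 4.5 (Pure Privacy).** *Let $\kappa=k+\log N$ and $n\epsilon\ge1$.*

*(a) Some $\epsilon$-DP algorithm has excess risk at most $CD\big(r+\sqrt{\kappa/(n\epsilon)}\big)$ on all $(N,k,r)$-instances.*

*For (b) and (c), let $W=\mathbb B$ and $h=0$, and let the subspaces be independent of $w$.*

*(b) If $N\ge(1040\,n\epsilon)^2$ and $p\ge kN$, every $\epsilon$-DP algorithm has excess risk at least $c\min\{1,\sqrt{\kappa/(n\epsilon)}\}$ on some $(N,k,0)$-instance.*

*(c) If one of the $N$ subspaces contains $g(w)$ for all $w$, excess risk $C(k\log n+\log N)/(n\epsilon)$ is achievable with $\epsilon$-DP.*

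*Proof.* (a) We may assume $n\epsilon\ge4\kappa$, since otherwise the bound is trivial. Consider the following $\epsilon'$-DP estimate of $g(w)$. Select $j$ by the exponential mechanism, with score $-r_j(w)$, sensitivity $2/n$ and budget $\epsilon'/2$. Then release $\Pi_jg(w)$ plus noise in $U_j(w)$ with density proportional to $e^{-n\epsilon'\|v\|/4}$.

The selected residual exceeds $r+8(\log N+t)/(n\epsilon')$ with probability at most $e^{-t}$. The noise has root mean square norm at most $4(k+1)/(n\epsilon')$. So the root mean square error is at most $r+C\kappa/(n\epsilon')$.

Let $T=4^\Lambda$ be the largest power of four not exceeding $n\epsilon/\kappa$. Let $v_\ell$ be the estimate above with $\epsilon'=2^\ell\epsilon/(36T)$. Its error is at most $r+C2^{-\ell}$. Run Algorithm 1 with
$$\Delta_\ell=v_\ell-v_{\ell-1}\quad(v_{-1}=0),\qquad\theta_\ell=3^{-\ell},\qquad c_\ell=2^\ell,\qquad b=3T.$$
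A draw of $\Delta_\ell$ uses privacy at most $c_\ell\epsilon/(18T)$, and the total cost is at most $18T$. So the algorithm is $\epsilon$-DP.

The bias is at most $r+CT^{-1/2}$. Moreover, $\sum_\ell3^\ell(r^2+4^{-\ell})\le C(Tr^2+1)$. Lemma 4.2 applies with $a=C(r+T^{-1/2})$.

(b) We use a packing argument [16] on the max-type function of Nemirovski and Yudin [22]. The library consists of $N$ orthogonal blocks of dimension $k$. Let $m=\lceil64n\epsilon/\kappa\rceil\le65n\epsilon$, and form $m$ disjoint groups of $\lfloor N/m\rfloor$ blocks.

Independently for each group $i$, choose a uniform block and a uniform unit vector $v_i$ in it. Let all $n$ examples equal $z=(v_1,\dots,v_m)$, with loss
$$f(w;z)=\max_i\langle v_i,w\rangle .$$
Take the first maximizing $v_i$ as the subgradient. This is an $(N,k,0)$-instance with optimal value $-1/\sqrt m$. Call $w$ *successful* if $\langle v_i,w\rangle\le-1/(2\sqrt m)$ for all $i$.

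Fix $w\in\mathbb B$. In at least $m/2$ groups, the component of $w$ has squared norm at most $2/m$. In such a group, at most eight blocks carry norm at least $1/(2\sqrt m)$. Success requires $v_i$ to lie in one of these blocks, which has probability at most $16m/N\le N^{-1/2}$. It also requires $v_i$ to have cosine at least $1/\sqrt8$ with the component of $-w$ in that block. By the spherical cap bound, this has conditional probability at most $e^{-k/16}$. Hence
$$\Pr_z[w\text{ is successful}]\le e^{-\kappa m/32}\le e^{-2n\epsilon}.$$

By group privacy, the output law on any dataset is at most $e^{n\epsilon}$ times the output law on one fixed dataset. Averaged over $z$, the algorithm therefore succeeds with probability at most $e^{-n\epsilon}\le1/e$. For some $z$, its excess risk is at least $(1-1/e)/(2\sqrt m)$.

(c) Suppose $U_j$ contains all the gradients. The subgradient inequality at $\Pi_jw$ gives $F(w)\ge F(\Pi_jw)$, so $U_j\cap\mathbb B$ contains a minimizer. Take a $1/n$-net of each $U_i\cap\mathbb B$, with at most $N(3n)^k$ points in total. Apply the exponential mechanism with score $F(0)-F(w)$, which has sensitivity $2/n$. ∎

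Parts (b) and (c) apply to the same library. Changes in the ranking alone account for the polynomial gap between them.

## 5 Beyond Subspaces

Projection is only one use of public gradients. GEP, for example, uses them to shape the clipping and the noise. We now allow each public dataset to supply an arbitrary private estimator of the gradient.

### 5.1 Any Gradient Estimator Can Be Chosen at Every Step

Let $M_j(w,\cdot):\mathbb B^n\to\mathbb B$, for $j\le N$, be randomized estimators of the mean of the rows. Restricting the range to $\mathbb B$ loses nothing, because projection onto $\mathbb B$ can only reduce the error.

Let $X^q$ be the *thinned* matrix in which each row of $X$ is kept independently with probability $q$ and is otherwise set to zero. The *one-gradient error* of method $j$ is
$$e_j(w)=\sup_{0<q\le1}\Big(\mathbb E\big\|M_j(w,X(w)^q)-\overline{X(w)^q}\big\|^2\Big)^{1/2}.$$

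**Theorem 5.1 (Arbitrary Estimators).** *Let $\delta>0$ and $\delta'=c\delta/(n^5N)$. Suppose every $M_j(w,\cdot)$ is $(\epsilon,\delta')$-DP. Then there is an $(\epsilon,\delta)$-DP algorithm with excess risk at most*
$$CD\,\log n\,\sqrt{\log(1/\delta)}\,\Big(\operatorname{rms}\big(\min_je_j\big)+\frac{\log(nN)}{n\epsilon}\Big).$$

Each $M_j$ may spend the whole of $\epsilon$ on a single gradient. The algorithm uses that same $\epsilon$ for all its gradients and all its choices. We first combine the estimators at a fixed $w$.

**Lemma 5.2 (Selection).** *There is a $(6\epsilon,Cn^2N\delta')$-DP estimator $M$ such that, for every $X$ and $j$,*
$$\big(\mathbb E\|M(X)-\overline X\|^2\big)^{1/2}\le\big(\mathbb E\|M_j(X)-\overline X\|^2\big)^{1/2}+\frac{C\log(nN)}{n\epsilon}.$$

*Proof.* Make $n^2$ independent runs of each $M_j$. Give the output $v_i$ of run $i$ the score $\|v_i-\overline X\|+\zeta_i$, where $\zeta_i$ is Laplace with scale $2/(n\epsilon)$. Each scored run is $(2\epsilon,\delta')$-DP. Draw $u$ uniformly from $[0,1]$ and activate each run independently with probability $u$. Return the active output with the smallest score, breaking ties by index. Return $0$ if no run is active.

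Fix two neighboring inputs. First suppose the laws $P_i,P_i'$ of each scored run are $(2\epsilon,0)$-indistinguishable. Let $b_l(x)$ and $b_l'(x)$ be the probabilities that run $l$ beats the outcome $x$ of run $i$. The probability that run $i$ wins with outcome in $dx$ is
$$P_i(dx)\int_0^1u\prod_{l\ne i}(1-ub_l(x))\,du\le e^{2\epsilon}P_i'(dx)\int_0^1u\prod_{l\ne i}(1-ue^{-2\epsilon}b_l'(x))\,du .$$
Substituting $u'=ue^{-2\epsilon}$ bounds this by $e^{6\epsilon}$ times the corresponding probability for the neighbor. The event that no run is active does not depend on the data.

In general, replace each pair of laws by a purely indistinguishable pair within total variation $\delta'$. This adds $(1+e^{6\epsilon})n^2N\delta'$ to the privacy bound.

For accuracy, no run of $M_j$ is active with probability $1/(n^2+1)$, and the error is then at most $2$. Otherwise the error is at most that of the first active run of $M_j$, plus $2\max_i|\zeta_i|$. Activation is independent of the outcomes, and $(\mathbb E\max_i\zeta_i^2)^{1/2}\le C\log(nN)/(n\epsilon)$. ∎

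*Proof of Theorem 5.1.* Use the parameters (3), with $n\le2^\Lambda<2n$. Put
$$q_*=\frac{c}{\sqrt{\Lambda\log(2/\delta)}},\qquad q_\ell=2^{\ell-\Lambda}q_*,\qquad e(w)=\min_je_j(w)+\frac{C\log(nN)}{n\epsilon}.$$
Fix $w$, and let $X=X(w)$ and $e=e(w)$. The estimator $M$ of Lemma 5.2 has root mean square error at most $e$ on $X^q$ for every $q$.

Set $\Delta_0=M(X^{q_0})/q_0$. For $\ell\ge1$, draw $Y=X^{q_\ell}$. Split it as $Y=Y'+Y''$ by sending each row to one of the two matrices with a fair coin. Then set
$$\Delta_\ell=\frac{M(Y)-M(Y')-M(Y'')}{q_\ell}.$$

*Accuracy.* Each of $Y'$ and $Y''$ has the law of $X^{q_{\ell-1}}$. Hence $\sum_\ell\mathbb E\Delta_\ell=\mathbb EM(X^{q_*})/q_*$, which is within $e/q_*$ of $g(w)$.

Since $\overline Y=\overline{Y'}+\overline{Y''}$, the sampling error cancels in $\Delta_\ell$. So $\mathbb E\|\Delta_\ell\|^2\le9e^2/q_\ell^2$ for $\ell\ge1$. This also holds for $\ell=0$, because $nq_0\le1$, $e\ge2/n$ and
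$$\mathbb E\big\|\overline{X^{q_0}}/q_0\big\|^2\le1+1/(nq_0).$$
Thus $\sum_\ell4^\ell\,\mathbb E\|\Delta_\ell\|^2\le9(\Lambda+1)Te^2/q_*^2$, and (1) holds with $a=3\sqrt{\Lambda+1}\,e/q_*$. Since $e_j\le2$, we have $\sup a/\inf a\le n+1\le T$. Lemma 4.2 gives the stated risk.

*Privacy.* Consider neighbors that differ in row $i$. Let $\nu_0$ be the law of $\Delta_\ell$ given that row $i$ is dropped. Let $\nu,\nu'$ be its laws on the two inputs given that the row is kept.

A row enters at most two calls to $M$. So these three laws are pairwise $(12\epsilon,\delta_1)$-indistinguishable, with $\delta_1=Cn^2N\delta'$. On every event,
$$\nu\le\nu'+(e^{12\epsilon}-1)\min(\nu_0,\nu')+\delta_1 .$$
Mixing with $\nu_0$ shows that a draw of $\Delta_\ell$ is $(Cq_\ell\epsilon,\delta_1)$-DP.

Step 2 ensures $\sum_{t,\ell}I_{t,\ell}4^\ell\le6(\Lambda+1)T$. The squares of the first privacy parameters therefore sum to at most $C\Lambda q_*^2\epsilon^2$. The second parameters sum to at most $Cn^3\delta_1$. For small enough constants in $q_*$ and $\delta'$, composition gives $(\epsilon,\delta)$-DP. ∎

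As an example, let $M_j$ be the GEP estimator. It clips the component of each row orthogonal to $U_j(w)$ to norm $r$, and adds Gaussian noise to the two components separately. If every row of $X(w)$ is within $r$ of $U_j(w)$, this remains true after thinning, so
$$e_j(w)\le C(\sqrt k+r\sqrt p)\sqrt{\log(1/\delta')}/(n\epsilon).$$
Theorem 5.1 attains this rate up to logarithms, even when the suitable $j$ changes with $w$. The non-convex bound of Section 4.1 also applies, since it uses only (1).

### 5.2 One Gradient Determines the Value of Public Data

Let $W=\mathbb B$. We describe what public data says about private gradients by a set $\mathcal X\subset\mathbb B^n$. Each of the $N$ public datasets supplies an orthogonal matrix $O_j(w)$. The assumption is that for every $w$ there is a $j$ with $X(w)O_j(w)\in\mathcal X$. This covers rows near a public subspace, rows in a public ellipsoid of given shape, and rows that are sparse in a public basis.

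Let $\mathrm{Opt}(\mathcal X)$ be the minimax excess risk over all losses, public terms $h$, matrices $O_j$ and datasets that satisfy the assumption. Let $\mathrm{Est}(\mathcal X)$ be the minimax root mean square error of estimating $\overline X$ once, for $X\in\mathcal X$. Subscripts give the privacy constraint. Put $S=\lceil2\log_2n\rceil$.

**Theorem 5.3 (Characterization).**

*(a) Suppose $\mathcal X$ is closed under setting rows to zero. With $\delta'$ as in Theorem 5.1,*
$$\mathrm{Opt}_{\epsilon,\delta}\le C\log n\sqrt{\log(1/\delta)}\,\Big(\mathrm{Est}_{\epsilon,\delta'}+\frac{\log(nN)}{n\epsilon}\Big),\qquad \mathrm{Est}_{2S\epsilon,\,S\delta}\le C\Big(\mathrm{Opt}_{\epsilon,\delta}+\frac1{n\epsilon}\Big).$$

*(b) Suppose $\mathcal X=\{X:\overline X\in K\}$, where $K\subset\mathbb B$ is nonempty and $tK\subset K$ for all $t\in[0,1]$. Let $\mathcal N(K,\gamma)$ be the covering number of $K$ at radius $\gamma$. For $n\sqrt\rho\ge1$, define*
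$$\mathcal E=\inf_{\gamma>0}\Big\{\gamma+\frac{\sqrt{1+\log\mathcal N(K,\gamma)}}{n\sqrt\rho}\Big\}.$$
*Then, under $\rho$-zCDP,*
$$\mathrm{Opt}_\rho\le C\log n\,\Big(\mathcal E+\frac{\sqrt{\log N}}{n\sqrt\rho}\Big),\qquad\mathcal E\le C\log n\,\Big(\mathrm{Opt}_\rho+\frac1{n\sqrt\rho}\Big).$$
*The upper bound in (b) uses only DP-SGD queries.*

*Proof. Upper bounds on $\mathrm{Opt}$.* For (a), take a nearly minimax estimator $M$ and put $M_j(w,X)=O_j(w)M(XO_j(w))$. Thinning preserves membership in $\mathcal X$, so Theorem 5.1 gives the bound. For (b), apply Theorem 4.1 to the lines through $O_j(w)x$, where $x$ ranges over the centers of a $\gamma$-cover of $K$.

*From training to estimation.* Suppose an algorithm has worst-case excess risk $R$. We estimate $\overline X$ in $S$ rounds, starting from $u=0$. In each round:

1. Run the algorithm with $f(w;x)=\langle x,w\rangle$, $h(w)=-\langle u,w\rangle$ and $O_j=I$. Let $v$ be the negative of its output.
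2. Release $t=\langle\overline X-u,v\rangle+\zeta$, where $\zeta$ is Laplace with scale $2/(n\epsilon)$.
3. Replace $u$ by the projection of $u+tv$ onto $\mathbb B$.

Let $X\in\mathcal X$, and let $d=\overline X-u$ at the start of a round. Given $u$, accuracy means $\mathbb E\langle d,v\rangle\ge\|d\|-R$. Hence $\mathbb E\langle d,v\rangle^2\ge\|d\|^2/2-R^2$. Since $\|v\|\le1$,
$$\|d-tv\|^2\le\|d\|^2-\langle d,v\rangle^2+\zeta^2 .$$
So each round at least halves the mean squared error and then adds at most $R^2+8/(n\epsilon)^2$. After $S$ rounds, the root mean square error is at most $C(R+1/(n\epsilon))$. Basic composition completes the proof of (a).

*The entropy bound.* Apply the same reduction to a $\rho$-zCDP algorithm, with $\epsilon=\sqrt\rho$ in the Laplace step. We obtain a $2S\rho$-zCDP estimator with error at most $\alpha=C(R+1/(n\sqrt\rho))$ whenever $\overline X\in K$. Since $\mathcal E\le2$, we may assume $\alpha\le1/100$. Let $K'=K/2\subset K$.

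Fix $x\in K'$. Let $V\subset K'$ lie within distance $8\alpha$ of $x$ and have pairwise distances greater than $4\alpha$. Put $m=\lceil16n\alpha\rceil\le n$. For $v\in V$, form the dataset with $m$ rows equal to $x+(n/m)(v-x)$ and all other rows equal to $x$. Its rows lie in $\mathbb B$ and its mean is $v$.

Any two of these datasets differ in at most $m$ rows. By Chebyshev's inequality, the estimator identifies $v$ with probability at least $3/4$. Fano's inequality gives
$$\tfrac34\log|V|\le2S\rho m^2+\log2,\qquad\text{so}\qquad\log|V|\le H:=CS\rho n^2\alpha^2 .$$

Now take any radius $\tau\ge8\alpha$. Scaling by $8\alpha/\tau$ maps $K'$ into itself. So at most $e^H$ points of $K'$ can lie within $\tau$ of a point of $K'$ and have pairwise distances greater than $\tau/2$. A maximal such set covers that part of $K'$ by balls of radius $\tau/2$ centered in $K'$.

Start from the ball of radius $1/2$ at the origin, and halve the radius until it is below $8\alpha$. This takes $O(\log n)$ steps, so $\log\mathcal N(K,16\alpha)\le CH\log n$. Therefore $\mathcal E\le C\alpha\log n$. ∎

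Theorem 5.3 gives a minimax explanation of why some public datasets are better than others. Up to the stated losses, public data helps convex training to the extent that it helps estimate one gradient. When it constrains only the mean gradient as in (b), isotropic noise followed by post-processing is nearly optimal among all zCDP algorithms.

## 6 Limitations and Discussions

Our lower bounds concern convex empirical risk. For non-convex losses we prove only an upper bound on the gradient norm. We treat public data as information about gradients, which does not cover its use for pre-training. The comparison in Theorem 4.1 is with residuals along our algorithm's own trajectory, and not with the accuracy that another training run happens to achieve.

We do not know whether the factor $\log n$ in Theorem 4.1 is necessary. Theorem 5.1 needs accuracy on thinned data. Its requirement on $\delta'$ can also multiply the error by $\sqrt{\log N}$, so Theorem 4.1 is the sharper tool for very large libraries of subspaces.

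The algorithms take about $n^2$ steps and examine every public dataset at each step. We have not evaluated them experimentally. An inexpensive score such as GSD may remain useful for shortening the list of candidates, provided its privacy cost is counted.

## 7 Conclusion

For Lipschitz convex empirical risk under approximate differential privacy, a public dataset need not be chosen before training. Ordinary DP-SGD gradients suffice to obtain the guarantee of the best public subspace at each step, up to logarithmic factors. Under pure privacy, a changing ranking in a large library has a polynomial cost. For assumptions on the gradients that survive zeroing rows, the minimax value of public data is governed by the error of a single private gradient estimate.
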